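# A Short Proof of the Intermediate Performance Bounds for Rateless Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*— A rateless code that delivers fewer outputs than it has inputs can still be partly decoded. For the iterative decoder and large block length, Sanghavi bounded the number of outputs that any degree distribution needs to recover a fraction $z$ of the inputs. He also gave distributions that meet the bound when $z\le\frac23$. His argument combines a limit theorem of Darling and Norris with linear programming duality.

This paper gives a short, self-contained proof of both parts. We *(a)* prove the limit theorem, under the positivity condition with which Sanghavi states it, from one counting identity and the Glivenko–Cantelli theorem, and *(b)* obtain the bounds and the distributions from one substitution in a power series. No Markov chain, martingale, differential equation or tree approximation is used.

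## I. INTRODUCTION

A rateless encoder [1, 2] turns $k$ input symbols into a stream of independent random parities. The receiver recovers inputs one at a time, each from a parity in which it is the only unknown. If $rk$ parities arrive and $r<1$, this procedure must stall. Sanghavi [3] asked how small $r$ can be if a given fraction $z$ of the inputs is to be recovered before it does. Table I shows his answer.

| Target fraction | Least $r$ | Distribution used |
|---|---|---|
| $0<z\le\frac12$ | $-\log(1-z)$ | degree one |
| $\frac12\le z\le\frac23$ | $-\log(1-z)/(2z)$ | degree two |
| $\frac23<z<1$ | between (7) and (8) | truncated soliton |

Table I. **The results proved here.** They concern iterative decoding as $k\to\infty$. An arbitrarily small share of degree-one outputs may be added to start the decoder.

There are two steps behind this table, and we simplify both.

- *Finding where the decoder stalls* (Theorem 1). In [3] this step is quoted from Darling and Norris [4]. They build a Markov chain for the decoder and prove a fluid limit by exponential martingales. We show that, with a Poisson number of outputs, the number of decoded inputs is distributed exactly as the position at which $k$ sorted uniform random numbers first cross a fixed curve. The limit can then be read off.
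- *Optimizing the degree distribution* (Theorem 2). In [3] this takes a support reduction, a pair of dual programs with matching solutions, and a separate check of the truncated soliton. Here one substitution gives both the support reduction and the truncated soliton. Optimality for $z\le\frac23$ comes from testing a single point.

Maneva and Shokrollahi [5] first applied [4] to rateless codes, and Hajek [6] presented a simplified account of the connection with fluid limits. Recent work [7] still imports the theorem from [4]. The other standard analyses of such decoders use tree approximations [8] or differential equations [9]. Closest to our first step are [5, Sec. 4] and Goldschmidt [10, Lemma 6.1], which track the decodable inputs by a chain with binomial steps. The former uses the chain for finite-length computation, and the latter for fluid and diffusion limits.

The idea of replacing a spreading process by independent thresholds comes from epidemic theory. It is due to Sellke [11] and Scalia-Tomba [12], and was used for bootstrap percolation in [13]. Triangular identities like our (4) are also classical: see Gilbert [14] for random graphs, Ball [15] for epidemics, and Bolshev's recursion for order statistics [16, Ch. 9]. Our observation is that the decoder and the threshold model satisfy the same identity, so the evolution of the decoder never has to be followed.

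Section II fixes the model. Section III poses the problem and proves the limit theorem. Section IV proves the bounds, and Section V discusses their scope.

## II. BACKGROUND: RATELESS CODES

The inputs are bits indexed by $[k]=\{1,\dots,k\}$, and $P_k$ is a probability distribution on $[k]$.

**Encoding:** Each output independently draws a degree $d$ from $P_k$ and a uniform $d$-element set $B\subseteq[k]$. Its value is the XOR of the inputs in $B$.

**Decoding:** The set $S$ of known inputs starts empty. While some received output has $B\setminus S=\{v\}$ for some $v$, the decoder solves for $v$ and adds it to $S$.

As in [3], the number of received outputs is Poisson with mean $rk$, where $r>0$. (Section V treats a fixed number.) By Poisson splitting, the numbers of outputs on the different nonempty sets $B$ are independent Poisson variables, with means $rkP_k(|B|)/\binom{k}{|B|}$.

For a distribution $P$ on the positive integers, write $\mathcal P(t)=\sum_iP(i)t^i$. We also put
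$$L(t)=-\log(1-t)=\sum_{i\ge1}\frac{t^i}{i}.$$
The limiting soliton distribution of [1] is $I(i)=\frac1{i(i-1)}$ for $i\ge2$, and it has $\mathcal I'=L$.

## III. PROBLEM STATEMENT: INTERMEDIATE PERFORMANCE

Suppose that $P_k$ converges pointwise to a distribution $P$. Let $z_k$ be the fraction of inputs known when the decoder stops. Its candidate limit is
$$s(r,P)=\inf\{t\in[0,1):r\mathcal P'(t)<L(t)\}\wedge1.\tag{1}$$
Below, "with high probability" means with probability tending to one as $k\to\infty$.

*Theorem 1 ([4], in the form of [3, Theorem 1]):* Let $s=s(r,P)$. If
$$r\mathcal P'(t)>L(t)\quad\text{for }0\le t<s,\tag{2}$$
then $z_k\to s$ in probability. Even without (2), for each $\epsilon>0$ we have $z_k\le s+\epsilon$ with high probability.

We first find the exact law of $z_k$. Fix a set $S$ of $j$ inputs and an input $v\notin S$. The probability that some output has $B\setminus S=\{v\}$ is
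$$p_j=1-e^{-\lambda_j},\qquad\text{where}\quad\lambda_j=rk\sum_{d=1}^kP_k(d)\binom{j}{d-1}\Big/\binom kd.\tag{3}$$
This is nondecreasing in $j$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, with sorted values $U_{(1)}\le\dots\le U_{(k)}$.

*Lemma 1:* The number $kz_k$ of decoded inputs has the same distribution as
$$T=\min\{0\le j<k:U_{(j+1)}>p_j\},$$
where $T=k$ if there is no such $j$.

*Proof:* Consider two rules for when a set $S$ *releases* an input $v\notin S$.

- Code rule: some output has $B\setminus S=\{v\}$.
- Threshold rule: $U_v\le p_{|S|}$.

The argument that follows applies to each rule. Note that if $S$ releases $v$, then so does every superset of $S$ that omits $v$. Call $S$ *reachable* if it can be built from $\emptyset$ by adding one released input at a time.

For each $n\le k$, exactly one reachable $S\subseteq[n]$ releases nothing in $[n]\setminus S$. To find one, add released inputs from $[n]$ for as long as possible. If $S$ and $S'$ both qualify, the first input outside $S$ added in building $S'$ would be released by $S$. Hence $S'\subseteq S$, and likewise $S\subseteq S'$.

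For a fixed $S$ of size $j$, the events "$S$ is reachable" and "$S$ releases $v$", for $v\notin S$, are mutually independent. Under the code rule they depend on disjoint families of sets $B$: those inside $S$, and those with $B\setminus S=\{v\}$. Under the threshold rule they depend on $(U_u)_{u\in S}$ and on $U_v$. Each release has probability $p_j$. By symmetry, the probability that $S$ is reachable is a number $q_j$ that depends only on its size. Summing over $S\subseteq[n]$ gives
$$\sum_{j=0}^n\binom nj\,q_j\,(1-p_j)^{n-j}=1\qquad\text{for }n=0,1,\dots,k.\tag{4}$$

The last term of the sum is $q_n$, so these equations determine $q_0,q_1,\dots,q_k$ in turn. The two rules share the $p_j$, and therefore share the $q_j$. For $n=k$, term $j$ is the probability that the final set has size $j$. That size thus has the same law under both rules.

Under the code rule the size is $kz_k$. Under the threshold rule it is $T$, as we see by adding inputs in increasing order of $U_v$. ∎

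*Proof of Theorem 1:* Since $\binom kd=\frac kd\binom{k-1}{d-1}$, we have
$$\lambda_j=r\sum_{d=1}^k d\,P_k(d)\binom j{d-1}\Big/\binom{k-1}{d-1}.$$
Let $k\to\infty$ and $j/k\to t<1$. The ratio of binomial coefficients tends to $t^{d-1}$ and is at most $(j/(k-1))^{d-1}$. Dominated convergence gives $\lambda_j\to r\mathcal P'(t)$. This holds along every such sequence, so $\lambda_j-r\mathcal P'(j/k)\to0$ uniformly over $j\le\tau k$, for each $\tau<1$.

By the Glivenko–Cantelli theorem, the empirical distribution function of the $U_v$ converges uniformly to the identity on $[0,1]$, almost surely. Hence $\max_j|U_{(j+1)}-j/k|\to0$. With $h(t)=1-t-e^{-r\mathcal P'(t)}$, we get
$$\max_{j\le\tau k}\big|\,p_j-U_{(j+1)}-h(j/k)\,\big|\to0\quad\text{in probability.}\tag{5}$$

The function $h$ is continuous and has the sign of $r\mathcal P'-L$. If $h(\tau)<0$, then (5) at $j=\lfloor\tau k\rfloor$ gives $T\le\tau k$ with high probability. When $s<1$ there are such $\tau$ arbitrarily close to $s$, and when $s=1$ the upper bound is trivial.

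If (2) holds and $0\le\tau<s$, then $h$ has a positive minimum on $[0,\tau]$. So (5) gives $T>\tau k$ with high probability. When $s=0$ the lower bound is trivial. Lemma 1 transfers both bounds to $z_k$. ∎

Condition (2) can fail, for example at $t=0$ when $P(1)=0$. The remedy in [3] is to add a few outputs of degree one. Let $Q_k$ be $(1-\delta)P_k$ plus a mass $\delta$ at degree one.

*Lemma 2 ([3, Lemma 1]):* Fix $\epsilon>0$ and let $s=s(r,P)$. For all small enough $\delta>0$, the decoded fraction for $Q_k$, with $r/(1-\delta)$ in place of $r$, converges in probability to a number in $[s,s+\epsilon]$.

*Proof:* The change adds the constant $c=r\delta/(1-\delta)$ to $g=r\mathcal P'-L$, and $g\ge0$ on $[0,s)$. If $s=1$, Theorem 1 applies at once.

If $s<1$, then $g(s)=0$ and $g$ takes negative values arbitrarily close to the right of $s$. Being analytic, $g$ is strictly decreasing on some $[s,s+\eta]$ with $0<\eta\le\epsilon$. For $c<-g(s+\eta)$, the function $g+c$ is positive up to a point of this interval and changes sign there. Theorem 1 makes that point the limit. ∎

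Thus $s(r,P)$ is always an asymptotic upper bound, and an arbitrarily small change to the code reaches it. It remains to choose $P$.

## IV. RESULTS

For a target $0<z<1$, define
$$r(z,P)=\inf\{r:s(r,P)\ge z\},\qquad r^*(z)=\inf_Pr(z,P).$$
We call $P$ *optimal* if $r(z,P)=r^*(z)$. The soliton, for instance, has $r(z,I)=1$ however small $z$ is.

Fix an integer $m\ge1$ with $\frac{m-1}m\le z\le\frac m{m+1}$. Consecutive terms of the sequence $iz^{i-1}$ have ratio $(i+1)z/i$, which is at least one for $i<m$ and at most one for $i\ge m$. Therefore
$$iz^{i-1}\le mz^{m-1}\quad\text{for all }i\ge1,\tag{6}$$
with strict inequality if $i>m$ and $z<\frac m{m+1}$. This comparison of degrees is also the starting point in [3].

*Theorem 2 ([3, Sec. IV]):* With $z$ and $m$ as above, the following hold.

*(a)* Some optimal distribution is supported on $[m]$. If $z<\frac m{m+1}$, every optimal distribution is.

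*(b)* For $z\le\frac12$, the choice $P(1)=1$ is optimal and $r^*(z)=L(z)$. For $\frac12\le z\le\frac23$, the choice $P(2)=1$ is optimal and $r^*(z)=L(z)/(2z)$.

*(c)* If a random variable $X\in[0,z]$ has $E[X^{i-1}]\le1/i$ for $1\le i\le m$, then
$$r^*(z)\ge E[L(X)].\tag{7}$$

*(d)* Let
$$a=\frac{m-1}m+\frac1{mz^{m-1}}\sum_{i\ge m}\frac{z^i}i.\tag{8}$$
There is a probability distribution $\widehat P$ with $\widehat P(i)=\frac1{ai(i-1)}$ for $2\le i\le m-1$ and all remaining mass at $m$. It satisfies $a\widehat{\mathcal P}'>L$ on $(0,z)$, $s(a,\widehat P)=z$ and $r(z,\widehat P)=a$.

*Proof:* Represent a pair $(r,P)$ by the series $A=r\mathcal P'$, and call $\int_0^1A=r$ its *cost*. Every power series with nonnegative coefficients and finite positive cost comes from exactly one pair. By (1) and continuity, $s(r,P)\ge z$ if and only if $A\ge L$ on $[0,z]$. Call such an $A$ *feasible*. Then $r^*(z)$ is the infimum of the costs of feasible series.

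Define the *fold* $\bar A$ of $A$ by the substitution
$$t^{i-1}\ \longmapsto\ z^{i-m}\,t^{m-1}\qquad\text{for every }i>m.\tag{9}$$
Each replaced term becomes larger on $(0,z)$, stays the same at $z$, and becomes smaller on $(z,1)$. Its cost changes from $1/i$ to $z^{i-m}/m$, which is no larger by (6). So folding preserves feasibility and does not raise the cost.

*(a)* After folding, we need only consider polynomials of degree less than $m$. The feasible ones of cost at most one form a compact set, which contains $\bar L$. The minimum cost is therefore attained there. If $z<\frac m{m+1}$ and $P$ has mass above $m$, folding strictly lowers the cost, so $P$ is not optimal.

*(b)* Feasibility at the single point $t=z$, together with (6), gives
$$L(z)\le r\sum_iP(i)\,iz^{i-1}\le r\,mz^{m-1}.$$
For $m=1$ the constant $A(t)=L(z)$ attains this bound. For $m=2$ the chord $A(t)=tL(z)/z$ attains it. Both are feasible because $L$ is increasing and convex, with $L(0)=0$.

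*(c)* The hypothesis says that $E[X^{i-1}]\le\int_0^1t^{i-1}dt$ for $i\le m$. So every feasible $A$ satisfies
$$E[L(X)]\le E[\bar A(X)]\le\int_0^1\bar A\le\int_0^1A.$$

*(d)* Fold the soliton:
$$\bar L(t)=\sum_{i=1}^{m-1}\frac{t^i}i+\Big(\frac tz\Big)^{m-1}\sum_{i\ge m}\frac{z^i}i.$$
Its cost is $a$, and its coefficients show that it represents the pair $(a,\widehat P)$. In particular, $\widehat P$ is a probability distribution. By the properties of (9), $\bar L>L$ on $(0,z)$ and $\bar L<L$ on $(z,1)$, so $s(a,\widehat P)=z$. Since $\bar L(z)=L(z)$, no smaller multiple of $\bar L$ is feasible. Hence $r(z,\widehat P)=a$. ∎

*Remark:* It is noted in [3] that the best bound of the form (7) equals $r^*=r^*(z)$. Nothing above needs this, but it follows quickly from the minimax theorem [17] in the following form. If $f_1,\dots,f_m$ are continuous on $[0,z]$ and every convex combination of them is nonpositive somewhere, then some random $Y\in[0,z]$ has $E[f_i(Y)]\le0$ for all $i$.

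Take $f_i(t)=r^*it^{i-1}-L(t)$. No convex combination is positive on all of $[0,z]$, since $r^*$ could then be lowered. Thus $r^*E[iY^{i-1}]\le E[L(Y)]$ for $i\le m$. The case $i=1$ shows that $\theta=r^*/E[L(Y)]\le1$. Using an independent coin, let $X=Y$ with probability $\theta$ and $X=0$ otherwise. This $X$ meets the conditions of *(c)* and has $E[L(X)]=r^*$.

## V. DISCUSSION

The Poisson assumption can be removed from the asymptotic results. The proof of Theorem 1 gives $z_k\le\tau$ with high probability when $h(\tau)<0$, and $z_k>\tau$ when $h>0$ on $[0,\tau]$. Both conditions survive replacing $r$ by $r\pm\eta$ for small $\eta>0$. A fixed number $rk+o(k)$ of outputs lies, with high probability, between Poisson variables of means $(r-\eta)k$ and $(r+\eta)k$. Extra outputs can only enlarge the decoded set, so Theorem 1 and Lemma 2 hold for this fixed number too.

Our proof of Theorem 1 allows $P_k$ to vary with $k$, allows unbounded degrees with infinite mean, and includes the case $s=1$. Darling and Norris also count identifiable hyperedges and describe the random limit that can arise when (2) fails. Those results play no part in [3], and we have not reproved them.

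For $z>\frac23$, the two curves plotted in [3] are (8) and the best bound (7) with $X$ confined to a grid. Theorem 2 establishes both as bounds. Their closeness is a numerical observation of [3], which we have not recomputed. Like [3], we do not identify the optimal distribution in that range.
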